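# All Mod-2 Betti Numbers of the Qubit-Flip Optimal Level Set, and an Infinite Cascade of Control Landscape Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control landscape phase transitions are abrupt changes in the set of optimal protocols as the duration $T$ varies. We determine all mod-2 Betti numbers of this set for a qubit that is flipped between the eigenstates of its control operator, with a unit perpendicular drift and a control amplitude bounded by $h$. The formula holds for every $T$ and $h$ off an explicit family of critical curves. It shows that one qubit can undergo infinitely many transitions in a bounded range of durations. Just beyond the quantum speed limit, the optimal level set has the mod-2 homology of a sphere whose dimension diverges as $h\sqrt{\pi^3/[24(T-T_{\rm QSL})]}$. At long durations the sum of the Betti numbers grows linearly at an explicit rate, although there are never more than two connected components. Each phase survives a sufficiently fine time discretization and sufficiently small changes of the initial and target states. This answers the question of Beato, Patil and Bukov whether transitions involving higher Betti numbers exist.

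## I. INTRODUCTION

When a quantum control task can be solved exactly, it usually has a continuum of solutions. These form the *optimal level set* of the control landscape. Abrupt changes of the optimal protocols with the duration $T$ are called control landscape phase transitions (CLPTs) [1,2]. The best-known one is the quantum speed limit $T_{\rm QSL}$, at which exact solutions first appear.

Beato, Patil and Bukov [1] began an analytical theory of CLPTs for bounded controls. They analyze two transitions for one qubit and three for two qubits, and explore the optimal level set by local expansions and stochastic sampling. For their single-qubit problem, the samples indicate one connected component up to $T=3.5$. In a companion paper [3] they find numerically that the number of components can jump for two qubits. They ask there whether CLPTs can involve higher Betti numbers, and expect such a change at the speed limit itself.

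Existing rigorous results address different situations. Dominy and Rabitz [4] showed, for a class of systems with free duration and unbounded controls, that the set of solutions has the homotopy type of a loop space; see also Ref. [5]. For a qubit, the extremal protocols are well understood [6–8], and the solutions near the speed limit have been sampled numerically [9].

The closest topological results concern curves of bounded curvature and unrestricted length. On flat surfaces, each component of such a space of curves is contractible or a homotopy sphere [10]. On the round sphere, the components of closed curves have been counted [11], and individual nontrivial homology classes have been constructed [12]. To our knowledge, the full homology of a quantum optimal level set has not been computed as a function of duration and amplitude bound.

In this work we compute it, with mod-2 coefficients, for the qubit flip. The Hamiltonian is the single-qubit one of Ref. [1]. The initial and target states are the eigenstates of the control operator, as in Ref. [9].

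First, we obtain every Betti number, at all noncritical durations and amplitudes, by counting the pairs of odd integers that satisfy one explicit inequality.

Second, we deduce limits on any refinement of the picture in Refs. [1,3]. Even for one qubit, infinitely many transitions can accumulate at the speed limit. Counting components detects none of those close to it, and no fixed number of time steps resolves them all.

Third, we find the exact growth rate of the total Betti number at long durations.

Section II introduces the model and states the results. Section III bounds the homology from above through a stability analysis of critical protocols. Section IV proves the matching lower bound by tracing homology classes in $T$. We conclude in Sec. V. The appendices contain the technical proofs.

## II. THE QUBIT FLIP AND ITS PHASE DIAGRAM

### A. Model

Consider
$$\hat H(t)=\hat S^z+\kappa(t)\hat S^x,\qquad \kappa=hs,\quad |s(t)|\le1,\quad h>0. \tag{1}$$
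The Bloch vector obeys
$$\dot{\mathbf n}=(\kappa,0,1)\times\mathbf n,\qquad \mathbf n(t)=R(t)\hat x, \tag{2}$$
where $R(t)\in SO(3)$ is the propagator. The optimal level set is
$$\mathcal M(T,h)=\{\kappa:\ |\kappa|\le h,\ \mathbf n(T)=-\hat x\},$$
with the $L^2$ distance. We write $\mathcal M_L$ for its subset of protocols that are constant on $L$ equal steps.

The states in Ref. [1] are ground states at the field ratios $h_x/h_z=\pm r$, with $r=2$ and $h=\sqrt5$. Ours are the limit $r\to\infty$. The overall sign of $\hat H$ is immaterial, by complex conjugation.

The curve $\gamma(t)=R(t)^{-1}\hat x$ has unit speed and, up to orientation, geodesic curvature $\kappa$. Thus $\mathcal M$ is also the space of spherical curves of length $T$ and curvature at most $h$ that join antipodal points with a given initial direction. In particular $T_{\rm QSL}=\pi$.

The symmetry $\kappa\mapsto-\kappa$ reflects $\mathbf n$ and $\gamma$ in the equator. We call $T$ *resonant* if it is an odd multiple of $\pi$. Otherwise $0\notin\mathcal M$, and the symmetry acts freely. All homology below has coefficients in $\mathbb Z_2$, and $b_i=\dim H_i$.

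### B. Betti numbers

Put $\omega=\sqrt{1+h^2}$ and
$$f_h(\tau)=\begin{cases}2\arcsin\!\big(\omega^{-1}\sin(\omega\tau/2)\big),&0\le\tau\le2\pi/\omega,\\[2pt] 2\pi/\omega-\tau,&\tau\ge2\pi/\omega.\end{cases}\tag{3}$$
This function is concave, with $f_h(0)=0$, $f_h'(0)=1$ and $f_h'\ge-1$. For $\tau>0$ it decreases strictly from $\min(\tau,2\pi-\tau)$ to $-\tau$ as $h$ runs from $0$ to $\infty$.

A *label* at duration $T$ is a pair of odd integers $(N,N')$ with
$$|N|\pi<T<N'\pi .$$
Its *pulse number* $m$ and *degree* $i$ are
$$m=\frac{N+N'}2,\qquad i=\frac{N'-N}2-1=m-N-1 .$$
There are at most $i+1$ labels of degree $i$, and their values of $N$ are consecutive odd integers. For an integer $m\ge1$ and odd $N$, the equation
$$m\,f_h(T/m)=N\pi \tag{4}$$
has a root $h>0$ exactly when $(N,2m-N)$ is a label. The root is unique, and we call it the *threshold* of the label.

A label is *active* if $h$ exceeds its threshold, that is, if $mf_h(T/m)<N\pi$. The pair $(T,h)$ is *noncritical* if $T$ is nonresonant and $h$ is not a threshold. Only finitely many labels are then active, since $mf_h(T/m)\to T$ as $m\to\infty$.

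**Theorem 1.** *Let $(T,h)$ be noncritical. Let $c_i$ be the number of active labels of degree $i$, and let $d$ be the least $i$ with $c_i\le i$. Then $b_i(\mathcal M/\pm)=c_i$, and*
$$b_i(\mathcal M)=\begin{cases}1,&i<d-1,\\ d+1-c_d,&i=d-1,\\ c_i-c_{i+1},&i\ge d.\end{cases}\tag{5}$$
*In particular, $\sum_ib_i(\mathcal M)=2d$ and $b_0(\mathcal M)\le2$.*

The table lists some phases at the amplitude $h=\sqrt5$ of Ref. [1], with rounded endpoints. The level set is connected in all of them.

| Duration | $(c_0,c_1,\dots)$ | $(b_0,b_1,\dots)$ |
|---|---|---|
| $3.36<T<3.51$ | $(1,1,1,1)$ | $(1,0,0,1)$ |
| $3.51<T<3.97$ | $(1,1,1)$ | $(1,0,1)$ |
| $3.97<T<5.71$ | $(1,1)$ | $(1,1)$ |
| $5.71<T<6.29$ | $(1,2)$ | $(1,3)$ |
| $6.29<T<8.27$ | $(1,2,1)$ | $(1,2,1)$ |
| $8.27<T<9.32$ | $(1,2,2)$ | $(1,1,2)$ |
| $9.32<T<3\pi$ | $(1,2,2,1)$ | $(1,1,1,1)$ |

### C. The cascade at the quantum speed limit

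**Corollary 2.** *Fix $h>0$, and for large $m$ set*
$$T_m=\frac{2m}{\omega}\arcsin\Big(\omega\sin\frac{\pi}{2m}\Big)=\pi+\frac{\pi^3h^2}{24m^2}+O(m^{-4}).\tag{6}$$
*For all large $m$ and $T_{m+1}<T<T_m$, the set $\mathcal M(T,h)$ has the mod-2 homology of the sphere $S^{m-2}$. Transitions also accumulate from above at every other odd multiple of $\pi$.*

*Proof.* By concavity, $mf_h(T/m)$ increases with $m$. For $\pi<T<\pi+2\pi/\omega$ we have $f_h(T)>-\pi$, so only labels with $N=1$ can be active. For large $m$, such a label is active exactly when $T<T_m$. Hence $c_i=1$ for $i\le m-2$ and $c_i=0$ otherwise, and Eq. (5) applies.

As $T\downarrow N\pi$ for any odd $N>0$, labels $(N,N')$ of arbitrarily high degree become active. The top nonzero degree of the homology therefore diverges. ∎

A compact semianalytic subset of $\mathbb R^L$ has no homology in degrees $\ge L$. Reproducing the topology at $T=T_{\rm QSL}+\Delta T$ therefore requires
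$$L\ge(1-o(1))\,h\sqrt{\pi^3/(24\,\Delta T)}$$
time steps as $\Delta T\downarrow0$.

### D. Long durations and robustness

**Corollary 3.** *For fixed $h$, as $T\to\infty$ through noncritical values,*
$$\sum_ib_i(\mathcal M)\sim\frac{2\Gamma_h}{\pi}\,T,\qquad \Gamma_h=\inf_{\tau>0}\frac{\pi-f_h(\tau)}{\tau}\in(0,1].$$

*Proof.* A label is active exactly when $(i+1)\pi/T<(\pi-f_h(\tau))/\tau$ at $\tau=T/m$. If $(i+1)\pi<\Gamma_hT$, there are $i+1$ labels of degree $i$ and all are active. This bounds $d$ from below.

We always have $c_i\le T/\pi+1$, which gives the upper bound if $\Gamma_h=1$. If $\Gamma_h<1$, take $(i+1)\pi/T$ close to a fixed number in $(\Gamma_h,1)$. For large $T$, some $m\equiv i\pmod 2$ reverses the inequality above. Then $N=m-i-1$ is odd and $-T<N\pi<mf_h(T/m)$. It defines an inactive label, so $d\le i$. ∎

**Proposition 4.** *At a fixed noncritical $(T,h)$, the inclusion $\mathcal M_L\subset\mathcal M$ is an equivariant homotopy equivalence for all large $L$. The homotopy type of $\mathcal M$ is unchanged by sufficiently small perturbations of the initial and target states.*

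The proof is in App. A. Any finite part of the cascade thus occurs for the states of Ref. [1] once the ratio $r$ is large enough.

## III. CRITICAL PROTOCOLS AND THEIR STABILITY

### A. Reduction to a single pulse

By the Dyson series, $R$ is a smooth, Lipschitz function of $\kappa\in L^1$. It converges uniformly in $t$ when $\kappa$ converges weakly in $L^2$.

Near the target we measure the error by $\epsilon(\kappa)=(n_y(T),n_z(T))$. For $\lambda$ in the $(y,z)$ plane, the gradient of $\lambda\cdot\epsilon$ is the function $\ell_x(t)$. Here the *costate* $\boldsymbol\ell$ solves the Bloch equation with $\boldsymbol\ell(T)=\mathbf n(T)\times\lambda$:
$$\dot\ell_x=-\ell_y,\qquad\dot\ell_y=\ell_x-\kappa\ell_z,\qquad\dot\ell_z=\kappa\ell_y .\tag{7}$$
Since $\boldsymbol\ell\perp\mathbf n$, an exact solution has $\ell_x(0)=\ell_x(T)=0$. If $\ell_x\equiv0$ and $\boldsymbol\ell\ne0$, then $\kappa=0$. So $\epsilon$ is a submersion at every $\kappa\neq0$.

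The critical protocols below obey a feedback law $\kappa=k(\ell_x)$, with $k$ odd and nondecreasing and $|\boldsymbol\ell|=1$. Put $K(x)=\int_0^xk$. Then
$$E=\ell_z+K(\ell_x)=\ell_z(0)$$
is conserved. For $|E|<1$, successive zeros of $\ell_x$ are separated by a constant time $\tau$, because the flow commutes with rotation by $\pi$ about $\hat z$. We call one such interval a *pulse*.

Let $\phi$ be the azimuth of $\boldsymbol\ell$, and let $\mathbf e_1,\mathbf e_2$ point east and north at $\boldsymbol\ell$. Write $\mathbf n=\cos\chi\,\mathbf e_1+\sin\chi\,\mathbf e_2$. Then $\dot\chi=\ell_z+\kappa\ell_x-\ell_z\dot\phi$, and $\phi$ increases by $\pi$ during a pulse.

Let $A=\int(1+\ell_z)\,d\phi$ be the area between the pulse orbit and the meridians joining its ends to the south pole. As in the rigid-body phase formula [13], $\chi$ increases by $\pi-\Delta$ per pulse, where
$$\Delta=A-E\tau-D,\qquad D=\int_0^\tau\big(\ell_xk(\ell_x)-K(\ell_x)\big)\,dt.\tag{8}$$
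The flow is Hamiltonian for the area form, so $\partial_EA=\tau$.

At successive zeros of $\ell_x$, the vector $\mathbf e_1$ alternates between $\hat x$ and $-\hat x$. Hence $n_x(m\tau)=\cos m\Delta$, and the target is reached exactly when
$$T=m\tau,\qquad m\Delta=N\pi,\qquad N\text{ odd}.\tag{9}$$

### B. Bang-bang and singular extremals

Take $k(x)=h\,\mathrm{sgn}\,x$. A pulse is then a circular arc about $(\pm h,0,1)$, and
$$\cos(\omega\tau/2)=-\frac{Eh}{\sqrt{\omega^2-E^2}} .$$
This is equivalent to $-E=f_h'(\tau)$. Since $D=0$, Eq. (8) gives $d\Delta=-E\,d\tau$. Both $\Delta$ and $\tau$ vanish as $E\to-1$, so $\Delta=f_h(\tau)$.

Denote the area for this feedback law by $A^h(E)$. It is convex in $E$, with $A^h(1)=2\pi/\omega$. Consequently
$$f_h(\tau)=\min_{|E|\le1}\big[A^h(E)-E\tau\big]\qquad\text{for all }\tau>0.\tag{10}$$

**Lemma 5.** *If $(T,h)$ is noncritical, no $\kappa\in\mathcal M$ has a nonzero costate with $\kappa\ell_x=h|\ell_x|$ almost everywhere.*

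*Proof.* Suppose there is one, and normalize it. By Eq. (7), $E=\ell_z+h|\ell_x|$ is conserved, and $E=\ell_z(0)\in[-1,1]$.

If $E=-1$, then $\boldsymbol\ell\equiv-\hat z$ and $\kappa=0$, so $T$ is resonant. If $|E|<1$, Eq. (9) gives Eq. (4).

If $E=1$, the costate rests at $\hat z$ with $\kappa=0$, except during $m$ full turns of duration $2\pi/\omega$. Each turn has trivial propagator, so $T-2\pi m/\omega$ is an odd multiple of $\pi$. Either $m=0$ and $T$ is resonant, or Eq. (4) holds with $N<0$. ∎

### C. An upper bound from Morse theory

We approximate the maximum of $|\kappa|$ by an integral, as is done for curves of minimax curvature [14]. For large $p$, let
$$F_p(\kappa)=\int_0^T\cosh(p\kappa)\,dt,\qquad X(h)=\{\kappa\ L\text{-step}:\ \mathbf n(T)=-\hat x,\ F_p\le T\cosh ph\}.$$

**Proposition 6.** *Fix a nonresonant $T$ and finitely many noncritical amplitudes $h$. Take $p$ large, and then $L$ large.*

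*(a) The set $X(h)$ is a compact regular sublevel set of $F_p$ on the manifold of $L$-step solutions. Its critical points are nondegenerate. They consist of one pair $\pm\kappa$ for each active label, with Morse index equal to the degree of the label.*

*(b) There is an odd retraction $X(h)\to\mathcal M_L(T,h)$ that moves protocols by $O(1/p)$ in $L^1$.*

Part (a) is proved in Apps. B and C, and part (b) in App. A. By Morse theory [15], $X(h)/\pm$ has the homotopy type of a complex with $c_i$ cells of dimension $i$. Together with Proposition 4, this gives
$$b_i(\mathcal M/\pm)\le c_i.\tag{11}$$

## IV. TRACING HOMOLOGY CLASSES IN THE PROTOCOL DURATION

### A. Classes attached to free precession

Let $\mathcal P$ be the space of continuous paths from $\hat x$ to $-\hat x$, with $\mathbb Z_2$ acting by reflection in the equator. The map $\kappa\mapsto\gamma$, with time rescaled to $[0,1]$, sends $\mathcal M$ equivariantly to $\mathcal P$. Uniformly close equivariant families of paths are equivariantly homotopic.

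We use Borel homology, $H^{\mathbb Z_2}_i(Y)=H_i(Y\times_{\mathbb Z_2}S^\infty)$. For a free action it equals $H_i(Y/\mathbb Z_2)$. Let $w$ generate $H^1(\mathbb{RP}^\infty)$.

For odd $j$, of either sign, the equatorial path corresponding to precession through the angle $j\pi$ is a fixed point of $\mathcal P$. It carries a copy of $\mathbb{RP}^\infty$, and so defines classes
$$\xi_j^i\in H_i^{\mathbb Z_2}(\mathcal P),\qquad \xi_j^i\cap w=\xi_j^{i-1}.$$
Let $I_i(T,h)$ be the image of $H_i^{\mathbb Z_2}(\mathcal M(T,h))$ in $H_i^{\mathbb Z_2}(\mathcal P)$. It grows with $h$. For fixed $i$, define the min–max amplitudes
$$\sigma_j(T)=\inf\{h:\ \xi_j^i\in I_i(T,h)\}.$$
For $j>0$ we have $\sigma_j(j\pi)=0$, because $\kappa=0$ is then a solution.

**Lemma 7.** *(a) For any $i+1$ consecutive odd integers $j$, the classes $\xi^i_j$ are linearly independent. (b) If $T>|j|\pi$, then $\sigma_j(T)<\infty$.*

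**Lemma 8.** *Fix $T_0$, $i$ and $h<h'$. For $T,T'$ close enough to $T_0$, we have $I_i(T,h)\subset I_i(T',h')$, provided that $T'\ge T$ or $T_0>(i+1)\pi$.*

These lemmas are proved in Apps. D and E.

By Propositions 4 and 6(b), $I_i(T,h)$ is also the image of $H_i(X(h)/\pm)$. Attaching cells of dimensions other than $i$ cannot enlarge this image. Moreover, at nonresonant $T$ the set $\mathcal M$ is empty for small $h$. We conclude:

**(S)** *At nonresonant $T$, a finite value of $\sigma_j(T)$ is the threshold of a label of degree $i$.*

### B. Crossings of thresholds

Fix $i$. For odd $N\ge-i$, let $h_N(T)$ be the threshold of $(N,N')$, where $N'=N+2i+2$. It is positive and smooth on $|N|\pi<T<N'\pi$, and tends to $0$ at the right end. At the left end it tends to $0$ if $N>0$, and to $\infty$ if $N<0$. We set $h_N=0$ outside this interval.

Differentiating Eq. (4), with $a=\omega T/(2m)$, gives
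$$\frac{d\log\omega}{d\log T}=\begin{cases}\dfrac{a\cot a}{1-a\cot a},&a<\pi,\\[6pt]-a/\pi,&a>\pi.\end{cases}\tag{12}$$
The right side decreases strictly with $a$. This yields a crossing rule: *where two thresholds of the same degree meet, the one with larger $N$ has the larger slope.*

**Proposition 9.** *For odd $N\ge-i$ and nonresonant $T$,*
$$\sigma_N(T)\le\max_{M\ge N}h_M(T)\qquad\text{if }T>|N|\pi,\tag{13}$$
$$\sigma_{N'}(T)\le\max_{M\le N}h_M(T)\qquad\text{if }(i+1)\pi<T<N'\pi.\tag{14}$$

*Proof.* Let $\Lambda$ be the right side of Eq. (13). It is continuous for $T>|N|\pi$, and also at $N\pi$ if $N>0$.

If $N>0$, the inequality holds at $T=N\pi$. If $N<0$, it holds for $|N|\pi<T<(|N|+2)\pi$ by Lemma 7(b) and (S), since all labels there have $M\ge N$.

Suppose it fails at a later nonresonant $T_1$. Let $T_0$ be the supremum of the earlier durations at which it holds. Lemma 8, used with $T'\ge T$, gives
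$$\sigma_N(T_0)\le\Lambda(T_0),\qquad \limsup_{T\downarrow T_0}\sigma_N(T)\le\Lambda(T_0).$$
In particular $T_0<T_1$. By (S), there are $M<N$ and a sequence $T\downarrow T_0$ along which $\sigma_N=h_M>\Lambda$. Thus $h_M\to\Lambda(T_0)$ along this sequence.

The point $T_0$ is not the left end of the interval of $h_M$. For $M>0$ this is because $T_0\ge N\pi$, and for $M<0$ it is because $h_M$ diverges there. So $T_0$ is interior, and $\Lambda(T_0)=h_M(T_0)>0$.

Hence $h_M$ meets a threshold of index at least $N$ at $T_0$. The crossing rule gives $h_M<\Lambda$ just after $T_0$, a contradiction.

For Eq. (14), let $\Lambda$ now be its right side, which is continuous for $T>(i+1)\pi$. The inequality holds at $T=N'\pi$. If it fails at a nonresonant $T_1$ in the stated range, let $T_0$ be the infimum of the later durations at which it holds.

Lemma 8 applies here with $T'\le T$. As before, it produces $M>N$ with $h_M(T_0)=\Lambda(T_0)$ and $h_M>\Lambda$ along a sequence $T\uparrow T_0$. The point $T_0\le N'\pi$ is interior to the interval of $h_M$. The crossing rule gives $h_M<\Lambda$ just before $T_0$, again a contradiction. ∎

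### C. Proof of Theorem 1

Fix a noncritical $(T,h)$ and a degree $i$. A label is inactive when
$$mf_h(T/m)-(m-i-1)\pi>0.$$
The left side is concave in $m$, so the inactive labels are consecutive.

The same condition reads $f_h(\tau)+(i+1)\pi\tau/T>\pi$, with $\tau=T/m$. If $T\le(i+1)\pi$, this expression is nondecreasing in $\tau$. So an active label can have smaller $N$ than an inactive one only if $T>(i+1)\pi$.

If all labels of degree $i$ are active, Eq. (13) puts the $c_i$ consecutive classes $\xi^i_N$ in $I_i$. Otherwise choose an inactive label $(N_0,N_0')$.

- An active label with $N>N_0$ gives $\xi_N^i\in I_i$ by Eq. (13). Here $N_0<N<T/\pi$.
- An active label with $N<N_0$ gives $\xi_{N'}^i\in I_i$ by Eq. (14). Here $T/\pi<N'<N_0'$.

These $c_i$ indices are distinct. They lie among the $i$ odd integers strictly between $N_0$ and $N_0'$.

In both cases the classes are independent by Lemma 7(a). With Eq. (11), this shows that $H_i(\mathcal M/\pm)\to I_i$ is an isomorphism and that the classes form a basis. Hence $b_i(\mathcal M/\pm)=c_i$.

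Let $g_i$ be the dimension of the kernel of $\cap w:I_i\to I_{i-1}$. If $c_i\le i$, the indices of the basis lie within $i$ consecutive odd integers. Lemma 7(a) in degree $i-1$ then gives $g_i=0$.

If $c_i=i+1$, the same lemma shows that the image has dimension at least $i$. Since $c_{i-1}\le i$, we get $c_{i-1}=i$ and $g_i=1$. Therefore $g_i=1$ for $i<d$, and $g_i=0$ for $i\ge d$.

The Gysin sequence of the double cover $\mathcal M\to\mathcal M/\pm$ is
$$\cdots\to I_{i+1}\xrightarrow{\cap w}I_i\to H_i(\mathcal M)\to I_i\xrightarrow{\cap w}I_{i-1}\to\cdots.$$
It gives $b_i(\mathcal M)=c_i-c_{i+1}+g_i+g_{i+1}$, which is Eq. (5). ∎

## V. CONCLUSION

### A. Summary of the main results

We have computed the mod-2 homology of the qubit-flip optimal level set at every noncritical duration and amplitude. Apart from the resonances, transitions can occur only on the curves (4). Those with $N>0$ correspond to square waves of $m$ pulses. Those with $N<0$ correspond to free precession interrupted by $m$ full turns.

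### B. Physical significance

A nonzero $b_i$ with $i\ge1$ means that some closed $i$-parameter family of perfect protocols cannot be filled in by perfect protocols. Any filling must violate the amplitude bound or lose fidelity.

Just beyond the speed limit, the only such obstruction in mod-2 homology has very high dimension. The level set is connected there, and all its low-degree homology vanishes. A local count of flat directions, as in Ref. [1], does not reveal the cascade either, since the constraint has rank two at every nonzero solution.

### C. Outlook

The exact solution uses the fact that both states are eigenstates of the control operator. At finite field ratio $r$ we have proved only that any finite part of the diagram persists for large $r$. We make no claim for $r=2$. The integral homology, the homotopy type and the two-qubit problem of Refs. [1,3] are also left open.

## APPENDIX A: CORRECTING APPROXIMATE SOLUTIONS

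Let $P_L$ average a function over each of the $L$ steps. Put $|\kappa|_{\rm w}=\sup_t|\int_0^t\kappa|$. This norm metrizes weak convergence on bounded sets.

**Lemma 10.** *(a) Let $(T,h)$ be noncritical. On the protocols with $|\kappa|\le h$ and $\mathbf n(T)$ close enough to $-\hat x$, there is a continuous odd map $\Pi$ into $\mathcal M$ with*
$$\|\Pi\kappa-\kappa\|_\infty\le C|\epsilon(\kappa)|.$$
*For large $L$ it can be chosen to preserve $L$-step protocols, with constants independent of $L$.*

*(b) If the amplitude bound need not be preserved, such a map exists at any $T$, for protocols with small error in an $L^\infty$-bounded set on which $|\kappa|_{\rm w}\ge\nu>0$. The constants are locally uniform in $T$.*

*Proof.* (a) By Lemma 5 and weak compactness,
$$\int(h|\ell_x|-\kappa\ell_x)\,dt\ge2c>0$$
for all unit $\lambda$ and all admissible $\kappa$ with small error.

Choose $\lambda=-\epsilon/|\epsilon|$, and set $v=h\tanh(\beta\ell_x)$ or $v=P_L[h\tanh(\beta\ell_x)]$. For large $\beta$ and $L$, we have $\int(v-\kappa)\ell_x\,dt\ge c$. The flow with velocity $v-\kappa$ preserves the amplitude bound and decreases $|\epsilon|$ at rate at least $c$.

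Let $\Pi\kappa$ be the point where the flow reaches $\epsilon=0$. The vector field is odd and locally Lipschitz where $\epsilon\ne0$, and the remaining displacement is always at most $2h|\epsilon|/c$. So $\Pi$ is odd and continuous.

(b) Use the velocity $\ell_x$. The rate $\int\ell_x^2\,dt$ is bounded below on the bounded sets where $|\kappa|_{\rm w}\ge\nu/2$, by weak compactness and the submersion property. ∎

*Proof of Proposition 4.* We have $|\kappa-P_L\kappa|_{\rm w}\le2hT/L$. Hence $\Pi((1-u)\kappa+uP_L\kappa)$, $u\in[0,1]$, is an odd deformation retraction of $\mathcal M$ onto $\mathcal M_L$.

The inequality in the proof of (a) survives small changes of the two states. The perturbed problem therefore has its own correction map $\Pi'$, which need not be odd. The maps $\Pi$ and $\Pi'$ send the two level sets to each other. Their compositions are uniformly close to the identity, and correcting the straight-line homotopies shows that they are homotopy inverses. ∎

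*Proof of Proposition 6(b).* Put $u=(|\kappa|-h)_+$. Taylor expansion at $h$ gives
$$\cosh p\kappa\ge pu\sinh ph+\tfrac12p^2u^2\cosh ph .$$
On $\{F_p\le T\cosh ph\}$ it follows that $u=O(1/p)$ in both $L^1$ and $L^2$. Clip $\kappa$ to $[-h,h]$ and apply $\Pi$. ∎

## APPENDIX B: CRITICAL POINTS OF $F_p$

We first work with $\kappa\in L^\infty$, at a nonresonant $T$. A critical point of $F_p$ on the set of solutions satisfies $\sinh p\kappa=\rho\,\ell_x$, with $|\boldsymbol\ell|=1$ and $\rho>0$. Write $\rho=\sinh p\eta$. The feedback law is
$$k(x)=p^{-1}\operatorname{arsinh}(\rho x),\qquad|\kappa|\le\eta .$$
Also $|E|<1$, since $\pm\hat z$ are equilibria with $\kappa=0$.

Let $\vartheta=p^{-1}\tanh p\eta$. For $0\le x\le1$, direct calculation and the concavity of $k$ give
$$G:=xk-K=\vartheta\,\partial_\eta K=\frac{\sqrt{1+\rho^2x^2}-1}{p\rho},\qquad 0\le G\le\min(K,1/p),\qquad\partial_\eta G\ge0,\qquad 0\le\partial_\eta K\le x.\tag{B1}$$
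As $p\to\infty$, we have $k\to\eta$ and $G\to0$ in $C^1$ on compact sets with $x,\eta>0$.

### 1. A priori bounds

Choose a noncritical $\eta_1$ above the given amplitudes $h$. For large $p$, every critical point with $F_p\le T\cosh ph$ has $\eta<\eta_1$. Otherwise $\int|\ell_x|\le F_p/\rho\to0$ along a sequence. The protocols are bounded in $L^2$ by App. A. A weak limit would be a solution with $\ell_x\equiv0$, hence $\kappa=0$, which is impossible.

There are also $\eta_0>0$ and $E_0>-1$, independent of $p$, such that all these critical points have $\eta>\eta_0$ and $E>E_0$. Indeed, $|\kappa|_{\rm w}$ is small if $\eta$ is small. If $E$ is close to $-1$, then $\ell_z\le E$ keeps $\boldsymbol\ell$ near $-\hat z$, and the middle equation of (7) again makes $|\kappa|_{\rm w}$ small. Such protocols miss the target.

The same argument covers the extremals of Sec. III B with amplitude at most $\eta_1$. We choose $\eta_0$ and $E_0$ to serve for both.

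### 2. Monotonicity

**Claim.** *For large $p$, on $[E_0,1)\times[\eta_0,\eta_1]$,*
$$\partial_E\tau>0,\qquad\text{and}\qquad\partial_\eta\Delta\big|_\tau<0\ \text{ wherever }\tau\le T.\tag{B2}$$

Split a pulse with $x=\ell_x\ge0$ at $x=\delta$. The small constant $\delta$ is chosen before $p$.

*Inner part, $x\le\delta$.* Put $z=E-K$ and $y=|\dot x|=(1-x^2-z^2)^{1/2}$. For $E\le\frac12$, the speed $y$ is bounded below independently of small $\delta$.

Concavity of $k$ gives $K\ge x^2k(\delta)/(2\delta)$. So $2x^2\le K\le\frac14$ for small $\delta$ and large $p$. For $E\ge\frac12$ this yields $y^2>2K-K^2-x^2\ge K$. In both ranges of $E$ we therefore have $y^2>K\ge G$.

The inner time is $2\int_0^\delta dx/y$. Its $E$-derivative, $2\int_0^\delta z\,y^{-3}dx$, is positive for $E\ge\frac12$ and is $O(\delta)$ for $E\le\frac12$.

*Outer part, $x\ge\delta$.* The orbit converges to a circular arc that crosses $x=\delta$ transversally. Its duration converges in $C^1([E_0,1]\times[\eta_0,\eta_1])$ to
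$$\frac2\omega\arccos\frac{\delta\omega^2-E\eta}{\sqrt{\omega^2-E^2}},\qquad\text{with }\omega^2=1+\eta^2 .$$
The $E$-derivative of this expression is at least $2(\eta-\delta)/\omega^2$. This proves the first inequality in (B2). Moreover $\tau\to\infty$ as $E\to1$, because $\hat z$ is an equilibrium.

*The second inequality.* Subscripts now denote partial derivatives in the variables $(E,\eta)$. The first variation of the area is $A_\eta=-\int_0^\tau K_\eta\,dt$. The outer part alone shows that $A_\eta\le-c$, with $c>0$ independent of small $\delta$.

By Eq. (B1), $D=-\vartheta A_\eta$, and hence $D_E=-\vartheta\tau_\eta$. Equation (8) now gives
$$\partial_\eta\Delta\big|_\tau=A_\eta-D_\eta-\vartheta\,\tau_\eta^2/\tau_E\le-c-D_\eta .$$
The outer contribution to $D_\eta$ tends to zero as $p\to\infty$. The inner contribution is
$$2\int_0^\delta\Big(\frac{G_\eta}{y}-\frac{GzK_\eta}{y^3}\Big)dx\ge-\delta\tau,$$
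by $G\le y^2$ and $K_\eta\le\delta$. Choosing $\delta T<c/2$ proves the claim.

### 3. Counting

By (B2), $A$ is convex in $E$. So $A-E\tau$ is the minimum of $A(E')-E'\tau$ over $E'\in[E_0,1)$. As $p\to\infty$, $A\to A^\eta$ uniformly, and $0\le D\le\tau/p$. The pulse duration at $E_0$ also converges to its bang-bang value. Equation (10) therefore gives $\Delta-f_\eta(\tau)\to0$, uniformly for $\tau\le T$.

Since $\tau$ is bounded below and $\Delta$ is bounded, only finitely many pairs $(m,N)$ can occur in Eq. (9). For large $p$, every solution has $\eta$ close to the threshold of a label.

Conversely, each threshold below $\eta_1$ has exactly one nearby solution $(E,\eta)$, by the intermediate value theorem and (B2). The two signs of $\ell_y(0)$ give the pair $\pm\kappa$.

Finally, $c'\rho\le F_p\le T\cosh p\eta$ for a constant $c'>0$. So the pair lies strictly below the level $T\cosh ph$ if its label is active, and strictly above it otherwise.

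## APPENDIX C: QUADRATIC STABILITY ANALYSIS

### 1. The Hessian

Take a critical point from App. B. In the frame $(\mathbf n,\boldsymbol\ell\times\mathbf n,\boldsymbol\ell)$, which rotates with $R$, write $\hat x=(q_1,q_2,\ell_x)$ and $q=(q_1,q_2)$. Then $q(0)=-q(T)=(1,0)$.

A variation $v$ rotates the final frame by the vector $\int v\,(q_1,q_2,\ell_x)\,dt$. It is tangent to the set of solutions exactly when $\int vq_2=\int v\ell_x=0$. By the second-order Magnus term, the constrained Hessian of $F_p$ is $p\rho\,Q_1$, where
$$Q_\mu(v)=\int_0^T\frac{v^2}{k'(\ell_x)}\,dt-\mu\iint_{t'<t}v(t)v(t')\det\big(q(t),q(t')\big)\,dt\,dt' .$$
We first find its index on the larger space $V=\{v:\int vq_2=0\}$.

The second term is compact. So the index of $Q_1$ on $V$ is the sum of the nullities of $Q_\mu$ over $0<\mu<1$.

Let $J$ be the counterclockwise quarter turn. On $V$, the double integral has the symmetric polarization $\int v_2\,q\cdot(-J\int_0^tv_1q)\,dt$. Hence $v$ is a null vector of $Q_\mu$ exactly when $v=\mu k'\,q\cdot u$ for a solution of
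$$\dot u=-\mu k'\,(q\cdot u)\,Jq,\qquad u(0)\parallel u(T)\parallel(0,1).\tag{C1}$$
The initial value $u(0)$ supplies the Lagrange multiplier for $V$.

The vector $u$ turns clockwise at the rate $\mu k'(q\cdot u)^2/|u|^2$. Let $\Theta(\mu)$ be its total clockwise angle, starting from $(0,1)$. By the submersion property $q_2\not\equiv0$, so Sturm comparison shows that $\Theta$ increases strictly from $\Theta(0)=0$. The nullity is one when $\Theta(\mu)$ is a positive multiple of $\pi$, and zero otherwise.

### 2. The rotation angle

At $\mu=1$, Eq. (C1) is the linearized costate flow in the rotating frame. Two of its solutions are $\dot{\boldsymbol\ell}$ and $u=\partial_E\boldsymbol\ell$.

The vector $\dot{\boldsymbol\ell}$ points along $\mathbf e_1$ at both ends. It never points along $-\mathbf e_1$. Indeed, its northward component vanishes only at zeros of $\ell_x$, where $\dot\phi=1$, and at maxima of $|\ell_x|$, where $\dot\phi=\dot\ell_y/\ell_x\ge0$.

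So $\dot{\boldsymbol\ell}$ has no net rotation relative to $\mathbf e_1$. Relative to $\mathbf n$, it turns clockwise by $m(\pi-\Delta)=(m-N)\pi$.

The solution $u$ starts along $\mathbf e_2$. Differentiating the endpoint $\boldsymbol\ell(m\tau(E))$ in $E$ gives
$$u(T)=c\,\mathbf e_2-m\tau_E\,\dot{\boldsymbol\ell}(T),\qquad c>0 .$$
The counterclockwise angle from $\dot{\boldsymbol\ell}$ to $u$ stays in $(0,\pi)$, since the two solutions are independent. It starts at $\pi/2$ and, by (B2), ends in $(\pi/2,\pi)$. Therefore
$$(m-N-\tfrac12)\pi<\Theta(1)<(m-N)\pi .$$
Thus $Q_1$ is nondegenerate on $V$, with index $m-N-1$.

### 3. The second constraint

Vary $\eta$ at fixed $\tau$, and let $v_*$ and $u_*$ be the derivatives of $\kappa$ and $\boldsymbol\ell$. Then $\dot u_*=-v_*Jq$, and $q\cdot u_*=0$ at both ends. Hence $v_*\in V$.

The identity $\vartheta\,\partial_\eta k=xk'$ gives $v_*/k'-q\cdot u_*=\ell_x/\vartheta$. It follows that
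$$Q_1(v_*,v)=\vartheta^{-1}\int v\,\ell_x\,dt\qquad(v\in V).$$
So the tangent space is the $Q_1$-orthogonal complement of $v_*$ in $V$.

The integral $\int v_*\ell_x\,dt$ is the resulting rotation of $\mathbf n(T)$ about $\boldsymbol\ell(T)$. Since $\mathbf e_1(T)=\pm\hat x$ does not move, this is the variation of $\chi(T)$, namely $-m\,\partial_\eta\Delta|_\tau>0$. Thus $Q_1(v_*)>0$. The constrained Hessian is therefore nondegenerate, with index $m-N-1$.

### 4. Passage to $L$ steps

Fix $p$. The sublevel set is bounded in $L^2$, and $0$ is not in its weak closure. For large $L$, the restriction of $\epsilon$ to $L$-step protocols is therefore a submersion there, uniformly.

The discrete critical points solve $\sinh p\kappa=\rho P_L\ell_x$ and $\epsilon=0$. Their multipliers $\rho$ are bounded, by the weak-limit argument of App. B 1. So they converge in $L^\infty$, along subsequences, to the critical points found above.

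Costates and their derivatives with respect to $\kappa$ and $\lambda$ are Lipschitz in $t$. The discrete equations are thus an $O(1/L)$ perturbation, in $C^1$, of the continuum equations on $L^\infty\times\mathbb R^2$. The linearization of the latter is Fredholm of index zero, and is injective by nondegeneracy and the submersion property.

The implicit function theorem now gives exactly one discrete critical point near each continuum one. The Hessians are positive multiplication operators plus compact operators, and they converge. Nondegeneracy and the index are therefore preserved for large $L$. This proves Proposition 6(a). ∎

## APPENDIX D: PROOF OF LEMMA 7

**(a)** Appending an equatorial arc is an equivariant homotopy equivalence of path spaces. Choose the arc so that the new endpoint differs from $\pm\hat x$, and so that the given $i+1$ paths become homotopic, within the equator, to the $i+1$ shortest geodesics.

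All geodesics between the two points are equatorial and nondegenerate. Ordered by length, they have indices $l=0,1,2,\dots$, and their negative directions are normal to the equator [15]. Morse theory on broken geodesics respects the reflection. It builds the path space by attaching one disc $D^l$ for each $l$, on which $\mathbb Z_2$ acts by $-1$.

We now use the Euler-class argument of Atiyah and Bott [16]. The relative Borel cohomology of the $l$-th attachment is freely generated over $\mathbb Z_2[w]$ by a Thom class, which restricts to $w^l$ at the center of the disc. Restriction to the center is thus injective on the relative group. So the long exact sequences split, and every class extends to the whole space.

We obtain classes $x_l$ that restrict to $w^l$ at the $l$-th geodesic and to zero at the shorter ones. The classes $w^{i-l}x_l$, $0\le l\le i$, pair with the given $\xi^i_j$ in a triangular matrix with unit diagonal.

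**(b)** We absorb the excess length by fast corrugations, as in convex integration [17]. Let $\theta=\int_0^t\kappa$, and factor the rotation by $\theta$ about $\hat x$ out of $R$ on the left. The remaining propagator $\tilde R$ has angular velocity $(0,\sin\theta,\cos\theta)$, and $\gamma=\tilde R^{-1}\hat x$.

For $\alpha\in S^i$, put $\varsigma_\alpha(t)=\mathrm{sgn}\sum_{l=0}^i\alpha_lt^l$ on $[0,\frac12)$. Extend it by $\varsigma_\alpha(t+\frac12)=-\varsigma_\alpha(t)$. This family is odd and $L^1$-continuous in $\alpha$. Choose $\beta\in(0,\pi)$ with $\cos\beta=c:=j\pi/T$, and set
$$\theta(t)=(\beta+a_1)\,\varsigma_\alpha(\nu t)+a_2\cos ct .$$
As $\nu\to\infty$, the function $e^{\mathrm i\theta}$ converges weakly to $\cos(\beta+a_1)\,e^{\mathrm ia_2\cos ct}$. The convergence is uniform in $\alpha$, and holds also for the derivatives in $a=(a_1,a_2)$.

In the limit, $a=0$ gives precession through $j\pi$, so $\tilde R(T)\hat x=-\hat x$. The $a_1$-derivative of this endpoint is along the equator and has size $T\sin\beta$. The $a_2$-derivative is normal to it and has size $|c|\int_0^T\cos^2ct\,dt$. Both are nonzero.

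Take $\nu$ large. Then replace $\theta(t)$ by its average over $[t-\zeta,t]$, with $\theta=0$ for $t<0$ and $\zeta$ small. The result is Lipschitz and vanishes at $t=0$.

The endpoint map is still $C^1$-close to its limit. So there is a unique small $a(\alpha)$, continuous in $\alpha$, that reaches the target. By uniqueness, $a_1$ is even in $\alpha$ and $a_2$ is odd.

Thus $\alpha\mapsto\kappa=\dot\theta$ is an odd map $S^i\to\mathcal M(T,h)$ for some finite $h$. Its curves are uniformly close to the $j$-th equatorial path, so it represents $\xi_j^i$. ∎

## APPENDIX E: PROOF OF LEMMA 8

A class in $I_i(T,h)$ is carried by an odd family $\kappa_\alpha\in\mathcal M(T,h)$, indexed by a finite complex $\mathcal K$ of dimension $i$ with a free involution. Truncate each protocol, or extend it by zero, to duration $T'$. With $\zeta=|T'-T|>0$, Eq. (2) gives
$$n_y(T')=-(T'-T)+O(\zeta^2),\qquad n_z(T')=O(\zeta^2).$$
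It suffices to remove this error by a continuous odd correction of size $O(\sqrt\zeta)$ in $L^\infty$, with constants independent of the family. For nonresonant $T_0$, Lemma 10(b) does so.

Let $T_0=j\pi$ with $j$ odd. At $\kappa=0$ we have $dn_y=0$ and $dn_z(v)=\int v\sin t\,dt$. On the kernel of $dn_z$, the Hessian of $n_y$ is
$$-\iint_{t'<t}v(t)v(t')\sin(t-t')\,dt\,dt' .$$
It is diagonal on the modes $\sin(lt/j)$, $l\ne j$, with eigenvalues $(l^2/j^2-1)^{-1}$. Infinitely many are positive, and $j-1$ are negative.

Let $W$ be spanned by $i+1$ modes whose eigenvalues have the sign of $T'-T$. This is always possible if $T'>T$. If $T'<T$, it is possible because $j>i+1$.

Fix a small $\nu$. For $|\kappa_\alpha|_{\rm w}\le3\nu$ and small $v\in W$, the implicit function theorem gives a unique small $c$ such that $\kappa_\alpha+v+c\sin t$ has $n_z(T')=0$. Let $Y_\alpha(v)$ be the resulting value of $\mathrm{sgn}(T'-T)\,n_y(T')$.

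By weak continuity of the derivatives, $Y_\alpha$ is uniformly strictly convex on a fixed ball. It satisfies $-2\zeta\le Y_\alpha(0)<0$ and $Y_{-\alpha}(-v)=Y_\alpha(v)$.

The gradient $\nabla Y_\alpha(0)$ is odd in $\alpha$, and we extend it to an odd map on $\mathcal K$. Since $\dim\mathcal K<\dim W$, an odd piecewise-linear approximation in general position gives a nowhere vanishing map $e(\alpha)$ within $\zeta$ of it.

Along the ray through $e(\alpha)$, the function $Y_\alpha$ has initial slope at least $-\zeta$. It therefore has a unique zero on this ray in the ball, at distance $O(\sqrt\zeta)$, and the zero depends continuously on $\alpha$. This gives an exact odd correction wherever $|\kappa_\alpha|_{\rm w}\le3\nu$.

Multiply the correction by a cutoff that equals $1$ for $|\kappa_\alpha|_{\rm w}\le2\nu$ and $0$ for $|\kappa_\alpha|_{\rm w}\ge3\nu$. The resulting protocols are exact where $|\kappa_\alpha|_{\rm w}\le2\nu$. Elsewhere they have weak norm at least $\nu$ and error $O(\sqrt\zeta)$. Lemma 10(b) corrects them, and leaves exact solutions unchanged. ∎

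## REFERENCES

[1] N. Beato, P. Patil, and M. Bukov, *Toward a theory of phase transitions in quantum control landscapes*, Phys. Rev. X **15**, 041014 (2025); arXiv:2408.11110.

[2] M. Bukov, A. G. R. Day, D. Sels, P. Weinberg, A. Polkovnikov, and P. Mehta, *Reinforcement learning in different phases of quantum control*, Phys. Rev. X **8**, 031086 (2018).

[3] N. Beato, P. Patil, and M. Bukov, *Topological phase transitions in a constrained two-qubit quantum control landscape*, arXiv:2411.08736.

[4] J. Dominy and H. Rabitz, *Dynamic homotopy and landscape dynamical set topology in quantum control*, arXiv:1102.4360.

[5] F. Boarotto and A. Lerario, *Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry*, arXiv:1502.07452.

[6] U. Boscain and P. Mason, *Time minimal trajectories for a spin 1/2 particle in a magnetic field*, J. Math. Phys. **47**, 062101 (2006).

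[7] G. C. Hegerfeldt, *Driving at the quantum speed limit: optimal control of a two-level system*, Phys. Rev. Lett. **111**, 260501 (2013).

[8] D. V. Zhdanov and T. Seideman, *Role of control constraints in quantum optimal control*, Phys. Rev. A **92**, 052109 (2015).

[9] M. Larocca, P. Poggi, and D. Wisniacki, *Quantum optimal control: landscape structure and topology*, arXiv:1802.05683.

[10] N. C. Saldanha and P. Zühlke, *Homotopy type of spaces of curves with constrained curvature on flat surfaces*, arXiv:1410.8590.

[11] N. C. Saldanha and P. Zühlke, *On the components of spaces of curves on the 2-sphere with geodesic curvature in a prescribed interval*, arXiv:1304.2629.

[12] C. Zhou, *On the homology of the space of curves immersed in the sphere with curvature constrained to a prescribed interval*, arXiv:1809.05612.

[13] R. Montgomery, *How much does the rigid body rotate? A Berry's phase from the 18th century*, Am. J. Phys. **59**, 394 (1991).

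[14] R. Moser, *Structure and classification results for the ∞-elastica problem*, Amer. J. Math. **144**, 1299 (2022).

[15] J. Milnor, *Morse Theory* (Princeton University Press, 1963).

[16] M. F. Atiyah and R. Bott, *The Yang–Mills equations over Riemann surfaces*, Phil. Trans. R. Soc. Lond. A **308**, 523 (1983).

[17] M. Gromov, *Partial Differential Relations* (Springer, 1986).
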